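# A frequency limit for coherent rhythms in heterogeneous networks of inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow, White, Ritt and Kopell argued that a heterogeneous inhibitory network cannot be coherent when its period is short compared with the synaptic decay time $\tau$. We prove such a limit for noiseless, all-to-all networks whose drives have a smooth density of relative width $\varepsilon$ and whose synaptic latency is at most of the order of an intrinsic firing period. For an infinite population of quadratic integrate-and-fire neurons, every solution that starts from a density or from synchrony either converges to the asynchronous state or has mean firing rate at most $C/(\varepsilon\tau)$. The constant is independent of the drive and the synaptic strength, and silent cells are allowed. The same alternative holds, in the sense of infinite time averages, for large finite networks of leaky integrate-and-fire neurons with arbitrary initial voltages, provided that no cell is near threshold and the synaptic rise is not abrupt. Locked solutions show that the dependence on $\varepsilon$ is optimal in this case. For conductance-based neurons with saturating synapses, started in the basin of periodic firing under tonic inhibition, we prove asynchrony once $\tau$ exceeds a constant divided by the spread of the drives.

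**Keywords:** gamma oscillations, interneurons, heterogeneity, asynchronous state

## 1. Introduction

Networks of hippocampal interneurons can generate a gamma rhythm whose period follows the decay time of the inhibition (Whittington et al., 1995). In simulations, a small spread of the applied currents destroys this rhythm at high firing rates (Wang and Buzsáki, 1996; White et al., 1998). Chow et al. (1998) calculated the period of a synchronized homogeneous network and compared it with these simulations. They concluded that heterogeneous networks are asynchronous in the 'tonic' regime, where the period is much shorter than the decay time, so that coherence itself ties the frequency to the synapse. Here we address whether this can be proved.

The claim concerns all solutions of a network. To establish it one must exclude cluster states, partial locking and collective chaos as well as synchrony. Previous analytical work on heterogeneous networks treats particular solutions. Chow (1998) analyzed phase-locked states. Neltner et al. (2000), following Abbott and van Vreeswijk (1993), analyzed the linear stability of the asynchronous state. Devalle et al. (2017) found the Hopf boundary for quadratic neurons with Lorentzian drives, using the exact reduction of Montbrió et al. (2015).

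The global theorems known to us concern other systems. They cover identical pulse-coupled oscillators (Mauroy and Sepulchre, 2013), identical noisy neurons (arXiv:2612.15302, 2612.25111), and the mean-field Kuramoto model (Dietert, 2016), where the proof uses the sinusoidal form of the coupling. The damping results of Fernandez et al. (2016) extend to finitely many harmonics but are perturbative.

We show that, under the hypotheses listed below, a rhythm requires
$$
\text{mean firing rate}\ \le\ \frac{C}{\varepsilon\tau},
$$
where $\varepsilon$ is the relative spread of the drives. Throughout, the coupling is all-to-all, there is no noise, the drives have a smooth density, and the latency is bounded in units of an intrinsic period.

* Theorem 1 treats an infinite population of canonical Type I neurons, started from a density or from synchrony. The synaptic strength is arbitrary, and any fraction of the cells may be suppressed.
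* Theorem 2 treats large finite networks of the two reduced models of Chow et al., with nonsaturating synapses of finite rise time and no cell near threshold. Time tends to infinity before the network size does, and unstable solutions are included.
* Theorem 3 constructs locked solutions, which show that the scaling in Theorem 2 is sharp.
* Theorem 4 treats smooth conductance-based neurons with saturating synapses, started in the basin of tonic firing.

Two methods are used. For Theorem 1 we give the drive an imaginary part, as Ott and Antonsen (2009) do for the frequency, and replace their residue calculation by an almost analytic extension (Helffer and Sjöstrand, 1989). For Theorems 2 and 4 we use the fact that faster cells must keep overtaking slower ones. This gives an interaction functional like that of Bony (1987), or a positive commutator in the sense of Kato (1968), which we control by an entropy. Entropy identities for the Kuramoto model appear in Benedetto et al. (2015).

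## 2. Neuron models

A cell with label $y\in Y=[-1,1]$ receives the drive
$$
I=\bar I+\sigma y,\qquad 0<\sigma\le\bar I,\qquad \varepsilon=\sigma/\bar I .
$$
The labels have a density $\rho\in C^3(\mathbb R)$, positive in the interior of $Y$ and zero outside. In a network of $N$ cells the labels $y_j\in Y$ are arbitrary, provided that their empirical distribution tends to $\rho$ as $N\to\infty$. All cells receive the same synaptic variable $S(t)\ge0$.

The canonical Type I neuron obeys
$$
\dot v=v^2+I-gS. \tag{1}
$$
It fires when $v$ reaches $+\infty$ and continues from $-\infty$. The reduced models of Chow et al. obey
$$
\dot v=I-v-gS\,(1+bv),\qquad b\ge 0, \tag{2}
$$
with threshold $1$, reset $0$, and time in units of the membrane time constant $\tau_m$. Their model 1 has $b>0$ and their model 2 has $b=0$. Conductance-based neurons are introduced in Section 7.

In the *asynchronous state*, $S$ equals a constant $S^*$, firing cells are distributed uniformly in time along their cycles, and silent cells are at rest. For a continuous function $\varphi$ of the label and the state $x$ of a cell, let $\varphi^*$ be its mean in this state. We call a family of finite networks **asynchronous** if, for every $\varphi$,
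$$
\lim_{N\to\infty}\ \sup_{\text{initial data}}\ \limsup_{L\to\infty}\frac1L\int_0^L\Big[(S-S^*)^2+\Big(\frac1N\sum_j\varphi(y_j,x_j)-\varphi^*\Big)^2\Big]dt=0. \tag{3}
$$

The letters $c$ and $C$ denote small and large positive constants. In Sections 4 and 6 they depend only on $\rho$ and on the number $K\ge 1$ in the hypotheses.

## 3. Synaptic model

For (1) and (2) we use a nonsaturating synapse. Let $M(t)$ be the mean number of spikes per cell up to time $t$, with $M=0$ for $t<0$, and let $r=\dot M$. Then
$$
\dot S=-S/\tau+k*r,\qquad S(0)\ge0. \tag{4}
$$
The rise and delay are described by $k$, a probability density of bounded variation that vanishes for $t<0$. Its mean $d$ is the latency.

If $\nu(I,S)$ is the firing rate at constant $S$, then $S^*$ is the unique solution of $S^*=\tau\int\rho\,\nu(I,S^*)\,dy$. We write $T=\tau/S^*$ for the reciprocal of the mean rate in the asynchronous state.

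It is convenient to add to $S$ the spikes still in transit:
$$
W(t)=\int k(s)\,[M(t)-M(t-s)]\,ds,\qquad \hat S=S+W,\qquad d\hat S=dM-\frac S\tau\,dt .
$$

**Lemma 1.** *Let $S_0,m\ge0$.*

*(a) Suppose that $\hat S\le\max(S,S_0)+m$, and that $M$ increases by at most $1+sS_0/\tau$ on every interval of length $s$ where $S\ge S_0$. Then $\limsup\hat S\le S_0+m+1$.*

*(b) Suppose that, at late times, $M$ increases by at least $sS_0/\tau-1$ on every interval of length $s$ where $S\le S_0$. Then $\liminf\hat S\ge S_0-1$.*

*Proof.* Fix $\eta>0$. While $\hat S>S_0+m+\eta$ we have $S>S_0+\eta$, so $\hat S$ gains at most $1-\eta s/\tau$ in time $s$. Every such excursion therefore ends, and one that begins after time $0$ overshoots by at most $1$. This proves (a). Since $S\le\hat S$, the same argument proves (b). ∎

While $gS\ge2\bar I$, a cell fires at most once. Part (a) with $S_0=2\bar I/g$ thus gives
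$$
\limsup_{t\to\infty}\frac{M(t)}t\le\frac1\tau\Big(\frac{2\bar I}g+\sup W+1\Big). \tag{5}
$$
To obtain a frequency limit, it remains to exclude rhythms when $g\le c\sigma$. This must be done uniformly in $\tau$, so the total synaptic charge $g\tau$ cannot be assumed small.

## 4. Frequency limit for the canonical Type I network

**Theorem 1.** *Consider an infinite population (1), (4) with $d\le K/\sqrt{\bar I}$. Let the initial law of $(y,v)$ have a density with respect to $\rho(y)\,dy\,\pi_0(dv)$, for some probability measure $\pi_0$ on $\mathbb R$. There are $c$ and $C$, depending only on $\rho$ and $K$, such that for all $\bar I,\sigma,g,\tau$:*

*(a) if $g\le c\sigma$, then $S(t)\to S^*$ and the law of $(y,v)$ converges weakly to the asynchronous state;*

*(b) otherwise $\limsup M(t)/t\le C/(\varepsilon\tau)$.*

The initial laws allowed include all densities and perfect synchrony. It follows that a sustained rhythm of period $P$, with $\phi$ spikes per cell per cycle on average, has $P\ge\phi\,\varepsilon\tau/C$.

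*Proof.* A cell fires at most $1+s\sqrt{2\bar I}/\pi$ times in time $s$. Hence $W\le C$, and (b) follows from (5). We prove (a).

*Step 1: scaling.* On an interval of length $s$ where $S\ge S^*$, a cell fires at most $\nu(I,S^*)s+1$ times. Where $S\le S^*$, it fires at least $\nu(I,S^*)s-1$ times. Lemma 1 gives $\limsup|S-S^*|\le C$. Thus $p=-g(S-S^*)$ satisfies $|p|\le\sigma$ after some time $t_0$.

Put $\mu=\bar I-gS^*$. Some cells fire in the asynchronous state, so $-\sigma<\mu\le\bar I$. Using the scale invariance of (1), we choose units in which $\max(\mu,\sigma)=1$. This preserves $g/\sigma$ and gives $d\le K$. A cell now obeys $\dot v=v^2+E+p$, where $E$ has the density $a(E)=\sigma^{-1}\rho((E-\mu)/\sigma)$. Equation (4) becomes
$$
\dot p=-p/\tau-g\,[k*r-\bar\nu(0)],\qquad \bar\nu(p)=\frac1\pi\int a(E)\sqrt{(E+p)_+}\,dE. \tag{6}
$$

Either $\sigma\ge1/4$, or else $\mu=1$ and $E+p\ge1/2$ for all cells. In both cases $0\le\bar\nu'\le C$ on $[-\sigma,\sigma]$. Spike counts on unit intervals are bounded and $k$ has bounded variation, so $D=\limsup|\dot p|$ is finite.

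*Step 2: complex drive.* Let $\zeta=E+i\eta$, with $|E-\mu|\le\sigma$ and $0<\eta\le\sigma$. For real $v_0$, solve
$$
\ddot\psi+(\zeta+p)\psi=0,\qquad \psi(0)=1,\quad\dot\psi(0)=-v_0 .
$$
Then $z=-\dot\psi/\psi$ satisfies $\dot z=z^2+\zeta+p$ and Weyl's identity
$$
|\psi(t)|^2\,\mathrm{Im}\,z(t)=\eta\int_0^t|\psi|^2. \tag{7}
$$

After $t_0$, the quantity $|\psi|^2+|\dot\psi|^2$ changes by at most a constant factor in time $1/\sigma$. This is clear if $\sigma\ge1/4$. Otherwise it holds because $E|\psi|^2+|\dot\psi|^2$ has logarithmic derivative $O(\sigma)$. Since $\zeta+p$ is bounded, we also have $\int_{s-1}^s|\psi|^2\ge c(|\psi(s)|^2+|\dot\psi(s)|^2)$.

For $t\ge t_1=t_0+1/\sigma$, identity (7) therefore gives $\mathrm{Im}\,z\ge c(\eta/\sigma)(1+|z|^2)$, so that
$$
c\eta/\sigma\le\mathrm{Im}\,z\le|z|\le C\sigma/\eta. \tag{8}
$$
By (7) and (8), $|\psi|^2\,\mathrm{Im}\,z$ increases with logarithmic derivative at least $c\eta^2/\sigma$. Hence $|\psi(t)|\to\infty$, and $|\psi(s)/\psi(t)|\le C\sigma/\eta$ for $t\ge s\ge t_1$. Solutions $z$ with different $v_0$ differ by a constant divided by the product of their functions $\psi$, so their difference tends to zero.

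Now compare $z$ with the instantaneous equilibrium $z_*=i\sqrt{\zeta+p}$. We have $\mathrm{Re}\,z_*\le-c\eta$ and, in both cases of Step 1, $|\zeta+p|\ge c\eta/\sigma$. The difference $u=z-z_*$ obeys $\dot u=(z+z_*)u-\dot z_*$. The propagator of this equation has modulus at most $|\psi(s)/\psi(t)|e^{-c\eta(t-s)}$. Therefore
$$
\limsup_{t\to\infty}|z-z_*|\le C(\sigma/\eta)^{3/2}D/\eta. \tag{9}
$$

*Step 3: the population rate.* Suppose first that all cells start at $v_0$. Let $G(\zeta)=\int_s^tz\,dt'$, with $t>s\ge t_1$. The equation for $z$ can be written
$$
\mathrm{Im}\,z=\frac d{dt}\arg(z+i)+1-\mathrm{Im}\frac{\zeta+p-1}{z+i}.
$$
This shows that $\mathrm{Im}\,G$ is bounded as $\eta\to0$. For real $z=v$, the last two terms equal $\frac d{dt}\arctan v$ between spikes, and $\arg(v+i)=\pi/2-\arctan v$. So for almost every $E$, $\mathrm{Im}\,G$ tends to $\pi$ times the number of spikes in $[s,t]$. By (8), $\mathrm{Re}\,G=\log|\psi(s)/\psi(t)|$ grows at most logarithmically as $\eta\to0$.

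Take a smooth cutoff $\chi$, equal to $1$ near $0$ and vanishing beyond $1$, and set
$$
\tilde a(\zeta)=\chi(\eta/\sigma)\sum_{j=0}^2a^{(j)}(E)\frac{(i\eta)^j}{j!},\qquad\text{so that}\quad|\bar\partial\tilde a|\le C\eta^2/\sigma^4 .
$$
Apply Stokes' theorem to $G\tilde a$ on $\{\eta>\eta_0\}$, take imaginary parts, and let $\eta_0\to0$. Doing the same with $z_*$ in place of $G$, we obtain
$$
r(t)=\frac2\pi\mathrm{Re}\iint z\,\bar\partial\tilde a\,dE\,d\eta,\qquad
\bar\nu(p(t))=\frac2\pi\mathrm{Re}\iint z_*\,\bar\partial\tilde a\,dE\,d\eta. \tag{10}
$$
The bound (8) lets us pass the upper limit (9) under the integral. This gives $\limsup|r-\bar\nu(p)|\le CD/\sigma$. Since $\bar\nu$ is Lipschitz and $d\le K$,
$$
\limsup_{t\to\infty}|k*r-\bar\nu(p)|\le CD/\sigma. \tag{11}
$$

Next let the initial law be $a(E)n_0(E,v_0)\,dE\,\pi_0(dv_0)$, where $n_0$ has bounded $E$-derivatives. Apply (10) with the weight $a\,n_0(\cdot,v_0)$ and integrate over $v_0$. By Step 2 and dominated convergence, we may replace each $z$ by the solution with $v_0=0$, with an error that tends to zero. The extension is linear and $\int n_0\,d\pi_0=1$, so (11) holds with the same constant.

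A general $n_0$ is an $L^1$ limit of such densities. For the given input $p$, a small $L^1$ change in $n_0$ changes $k*r$ by a uniformly small amount. So (11) holds in general.

*Step 4: closing the loop.* By (6) and (11),
$$
\dot p=-g\,[J(p)+e(t)],\qquad J(p)=\frac p{g\tau}+\bar\nu(p)-\bar\nu(0),\qquad\limsup|e|\le CD/\sigma .
$$
The function $J$ is strictly increasing and $J(0)=0$, so $\limsup|J(p)|\le\limsup|e|$. Hence $D\le2CgD/\sigma$. If $g/\sigma$ is small, then $D=0$ and $p\to0$.

By (9), $z\to i\sqrt\zeta$. Repeat Step 3 with the bounded holomorphic functions $((z-i)/(z+i))^j$ in place of $G$, and with an extra smooth weight in $E$. The Fourier moments of the population then converge to those of the asynchronous state. ∎

## 5. Response of a population of oscillating cells

Other neurons have no Riccati structure. When all cells fire, however, they can be described by a phase $\theta\in\mathbb T=\mathbb R/\mathbb Z$ obeying
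$$
\dot\theta=\omega(y)+q(t,y,\theta),\qquad\omega(y)=\omega_0+\Delta y,\quad\Delta>0. \tag{12}
$$
Here $q$ is continuous in $t$ and smooth on $Y\times[0,1]$. It may jump at $\theta=0$, and $\omega+q$ lies between two positive constants. We make two assumptions.

* **(A1)** $\|\partial_yq(t,\cdot,\theta)\|_{C^5(Y)}\le c_1\Delta$, where $c_1$ is a small absolute constant.
* **(A2)** There is a bounded function $h(t,y,\theta)$, uniformly Lipschitz in $\theta\in[0,1]$, such that $\log(\partial\theta(t)/\partial\theta(s))$ differs by at most $C_0$ from the integral $\Lambda(s,t)=\int_s^th$ along the orbit.

If $q$ has no jump, we take $h=\partial_\theta q$. In this section $C$ is absolute. Constants written $C_0$ may depend on the bounds just assumed, and they drop out of the final estimate.

### 5.1. Populations with a density

Let $n(t,y,\cdot)$, $0\le t\le L$, be uniformly bounded probability densities transported by (12), and put $\tilde n=n-1$. For weights $w\in H_0^1(Y)$ define
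$$
m_w(t,\theta)=\int w\,\tilde n\,dy,\qquad X^2=\sup_w\int_0^L\!\!\int m_w^2\,d\theta\,dt,\qquad H(t)=\sup_w\iint w^2\,n\log n\,d\theta\,dy .
$$
All suprema are over real $w$ with $\|w\|_{H^1}\le1$. Thus $X$ measures coherence and $H$ is an entropy.

Let $\|G\|_L$ be the norm of $L^2((0,L)\times\mathbb T;H^2(Y))$. Put $q^\circ=q-\int q\,d\theta$ and
$$
R=\|q^\circ\|_L+\|h\|_L,\qquad Q=\sup_y\Big|\int_0^L\!\!\int h\,d\theta\,dt\Big|,\qquad\bar\Lambda(y)=\int_0^L\!\!\int h\,n\,d\theta\,dt .
$$

**Proposition 1.** *Under (A1) and (A2),*
$$
\Delta X^2+\sup_w\Big|\int w^2\bar\Lambda\,dy\Big|\le C\big(\min\{H(0),H(L)\}+Q+R^2/\Delta\big)+C_0 .
$$

*Proof.* Extend functions of $y$ to period $4$ and expand them in $e_j=e^{i\pi jy/2}$. If $G=\sum G_j(t,\theta)e_j(y)$, the Cauchy–Schwarz inequality gives
$$
\sum_j(1+|j|)\,\|G_j\|_{L^2}\le C\|G\|_L. \tag{13}
$$

We begin with the entropy. We have $\iiint w^2h\tilde n=\sum_j\iint h_j\,m_{w^2e_j}$ and $\|w^2e_j\|_{H^1}\le C(1+|j|)$. Hence
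$$
\Big|\int w^2\bar\Lambda\,dy\Big|\le C(Q+RX). \tag{14}
$$
By a change of variables and (A2), $\int n\log n\,d\theta$ changes over $[0,L]$ by $-\bar\Lambda(y)+O(C_0)$. So
$$
|H(L)-H(0)|\le C(Q+RX)+C_0. \tag{15}
$$

We turn to the interaction functional. Let $\mathcal Hu(y)=\mathrm{p.v.}\int u(y')(y-y')^{-1}dy'$. This operator is skew-adjoint and has norm $\pi$ on both $L^2(\mathbb R)$ and $H^1(\mathbb R)$. Let $\Phi$ be the primitive of $\tilde n$ in $\theta$ with mean zero. Put $u=w\tilde n$ and
$$
B(t)=\langle w\Phi,\mathcal Hu\rangle_{L^2(dy\,d\theta)} .
$$
In terms of Fourier coefficients in $\theta$, we have $|B|\le\int w^2\sum_{l\ge1}|\hat n_l|^2/l\,dy$.

The Lebedev–Milin inequality (see Osgood et al., 1988) states that $\log\int e^f\le\int f+\sum_{l\ge1}l|\hat f_l|^2$ for real $f$ on $\mathbb T$. Combine it with $\int n\log n\ge\int fn-\log\int e^f$, taking $\hat f_l=\hat n_l/|l|$ on finitely many nonzero modes. This gives $\sum_{l\ge1}|\hat n_l|^2/l\le\int n\log n$, and so
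$$
|B(t)|\le H(t). \tag{16}
$$

The form $B$ is symmetric in $\Phi$, because $\partial_\theta$ and $\mathcal H$ are commuting skew operators. Moreover $\Phi$ is Lipschitz in $t$ with values in $L^2$, $u$ is weakly continuous, and $\partial_t\Phi=-(\omega+q)n$ up to a term independent of $\theta$. It follows that $B$ is Lipschitz and $\dot B=-2\langle(\omega+q)u+wq^\circ,\mathcal Hu\rangle$. Symmetrizing in $y$ and $y'$, we find
$$
\dot B=-\Delta\int m_w^2\,d\theta-\iiint\frac{q(y)-q(y')}{y-y'}\,u(y)u(y')\,dy\,dy'\,d\theta+2\langle\mathcal H(wq^\circ),u\rangle. \tag{17}
$$

By (A1), the divided difference in (17) has a double Fourier series whose coefficients are at most $Cc_1\Delta(1+|j|+|j'|)^{-5}$. The time integral of the middle term is therefore at most $Cc_1\Delta X^2\le\Delta X^2/2$ in absolute value.

The last term equals $2\sum_j\int q^\circ_j\,m_{w\mathcal H(we_j)}\,d\theta$, and $\|w\mathcal H(we_j)\|_{H^1}\le C(1+|j|)$. By (13), its time integral is at most $CRX$.

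Integrating (17), using (16), and taking the supremum over $w$ gives
$$
\tfrac12\Delta X^2\le H(0)+H(L)+CRX .
$$
Together with (14), (15) and Young's inequality, this proves the proposition. ∎

### 5.2. Stationary populations

Locked cells have no density, and they may follow unstable orbits. We now remove the entropy from the estimate.

A *stationary population* is a random triple $(q,h,\Pi)$ whose law is invariant under time shifts. Here $q$ and $h$ satisfy (A1) and (A2) with nonrandom constants, and $\Pi$ is a probability measure on pairs $(y,\theta(\cdot))$ solving (12) on $\mathbb R$, with $y$-marginal $\rho$. Let $\Pi_y$ be the conditional measure, and let $n(t,y,\cdot)$ be the law of $\theta(t)$ under $\Pi_y$. Put $R_*^2=\mathbb ER^2/L$, which does not depend on $L$, and $Q_*=\limsup_{L\to\infty}\mathbb EQ/L$.

**Proposition 2.** *For a stationary population with $R_*<\infty$, the measure $m_w(0,\cdot)$ is almost surely an $L^2$ function, and*
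$$
X_*^2:=\sup_w\mathbb E\int m_w(0,\theta)^2\,d\theta\le C\Big(\frac{Q_*}\Delta+\frac{R_*^2}{\Delta^2}\Big). \tag{18}
$$

*Proof.* We replace each orbit by a thin cloud of nearby orbits driven by the same $q$.

Fix a small $\eta>0$. Two orbits with the same label that stay within $\eta$ of each other lie on opposite sides of $\theta=0$ for a time $O(\eta)$ per cycle. On subintervals of $[0,L]$, their values of $\Lambda$ therefore differ by at most $C_0(1+\eta L)$. Given an orbit and $s\in\{0,L\}$, its *cloud at time $s$* is the uniform distribution on the interval about $\theta(s)$ of radius
$$
\eta\exp\Big(-\max_{0\le t\le L}\Lambda(s,t)-C_0(1+\eta L)\Big).
$$
If $C_0$ is large enough, (A2) and a continuity argument show that the cloud stays within $\eta$ of the orbit throughout $[0,L]$.

Apply Birkhoff's theorem to the joint law of the population and one orbit drawn from it. Almost surely $\Lambda(0,t)=\lambda t+o(t)$, where $\lambda$ depends on the orbit. Thus
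$$
\max_t\Lambda(0,t)=L\lambda_++o(L),\qquad\max_t\Lambda(L,t)=L(-\lambda)_++o(L).
$$
Since $h$ is bounded and $\rho>0$ inside $Y$, these errors remain $o(L)$ after integration against $\Pi_y$, $dy$ and $\mathbb E$. Define
$$
\lambda^*=\mathbb E\sup_w\int w^2\!\int\lambda_+\,d\Pi_y\,dy .
$$

We first bound $\lambda^*$. Replace each orbit with $\lambda>0$ by its cloud at time $L$. Replace every other orbit by the uniform distribution on $\mathbb T$ at time $L$. Transport the resulting population backward.

By convexity of the entropy, $\mathbb EH(L)\le C_0\eta L+o(L)$. Each cloud contributes at least $\lambda L-C_0\eta L-o(L)$ to $\bar\Lambda$. Each uniform piece contributes at least $-C_0$, because its entropy is zero at time $L$ and nonnegative at time $0$. Apply Proposition 1, divide by $L$, and let $L\to\infty$ and then $\eta\to0$. We obtain
$$
\lambda^*\le C(Q_*+R_*^2/\Delta).
$$

Now replace every orbit by its cloud at time $0$. Then $\mathbb EH(0)\le L\lambda^*+C_0\eta L+o(L)$. By Proposition 1, the upper limit of $\mathbb EX^2/L$ for this population is at most the right side of (18) plus $C_0\eta/\Delta$.

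The replacement changes the $l$th Fourier coefficient of $m_w$ by at most $C|l|\eta$. We retain finitely many modes, let $L\to\infty$ and $\eta\to0$, and then let the number of modes increase. This gives (18). ∎

Write $\|\cdot\|$ for the root mean square of a stationary process. Expanding in the $e_j$ as before, we see that for each smooth $G$ on $Y\times[0,1]$,
$$
\Big\|\iint\rho\,G\,\tilde n\Big\|\le C_{G,\rho}\,X_*. \tag{19}
$$

### 5.3. Finite networks

Suppose that (3) fails. Then there are solutions with $N\to\infty$, and arbitrarily late and long time windows, on which the average in (3) stays above a positive number. Place the origin of time uniformly at random in the window. Record $S(\cdot)$ and the empirical measure of the labels and orbits.

In our applications, $S$ and the orbits are uniformly bounded and Lipschitz at late times, with the voltage in (2) taken modulo $1$. These random objects are therefore tight for locally uniform convergence. Any limit is shift invariant, has label density $\rho$, and satisfies the network equations on all of $\mathbb R$. The reset causes no difficulty, because orbits cross it at a speed bounded below.

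To prove (3), it thus suffices to show that every such limit has $S\equiv S^*$ and $X_*=0$. The second condition says that the phases are uniform for almost every $y$.

## 6. Frequency regimes of the reduced models

### 6.1. Asynchronous regime

We assume that $b\le K$, that $S^*>0$, and that
$$
\frac1K\le T\,[I-v-gS^*(1+bv)]\le K\quad(y\in Y,\ 0\le v\le1),\qquad\int e^{t/(KT)}\,|dk(t)|\le\frac KT. \tag{20}
$$
The first condition says that no cell is near threshold in the asynchronous state. The second says that the synaptic rise and latency are comparable to $T$, up to factors depending on $K$.

**Theorem 2.** *Consider the networks (2), (4) under these assumptions, with arbitrary $v_j(0)<1$ and $S(0)\ge0$. There are $c$ and $C$, depending only on $\rho$ and $K$, such that the following hold.*

*(a) If $g\le c\sigma$, and in particular if $T\le c\varepsilon\tau$, the networks are asynchronous. Otherwise every solution has $\limsup M(t)/t\le C/(\varepsilon\tau)$.*

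*(b) Let $b=0$ and $\sigma\le1$. If $gT\le c\sigma$, and in particular if $T^2\le c\varepsilon\tau$, the networks are asynchronous.*

*Proof.* By (20), $gS^*<\bar I$, that is, $g<\bar IT/\tau$. This gives the two particular cases. Also $\sigma T\le K$ and $d\le CT$, so $W\le1+2\bar Id\le C/\varepsilon$. The rate bound then follows from (5).

Put $\kappa=gT$. Let $\delta=1$ in case (a) and $\delta=T$ in case (b). By (20), $\delta\le K$. In both cases the hypothesis makes
$$
\kappa\quad\text{and}\quad\frac{\kappa\delta}{\sigma T}\quad\text{small}. \tag{21}
$$
Measure time in units of $T$ and put $p=-\kappa(S-S^*)$. Then $\dot v=u_0(y,v)+p(1+bv)$, where $u_0\in[1/K,K]$ is the expression bounded in (20). With $\gamma=T/\tau$,
$$
\dot p=-\gamma p-\kappa(k*r-1). \tag{22}
$$

*Step 1: the transient.* Let $\beta=1/(2K)$ and
$$
U(t)=\max_{0\le s\le t}e^{-\beta s}\big(1+p_+(t-s)\big).
$$
A cell fires at most $C(1+s)e^{\beta s}U(t)$ times in $[t-s,t]$. By (20), $W+k*r\le CU$, and so (4) gives $\dot p\ge-C\kappa U$. As long as $U\le2(1+p_+)$, the function $e^{\beta t}(1+p_+)$ is therefore nondecreasing, which forces $U=1+p_+$. By continuity this holds for all time, and
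$$
W\le C+C\kappa(S^*-S)_+\le C+\tfrac12(S^*-S)_+. \tag{23}
$$

When $S\ge S^*$, interspike intervals are no shorter than in the asynchronous state. Lemma 1(a) gives $\limsup S\le S^*+C$. Eventually, then, $\dot v\ge c$ for all $v\le1$, and every cell enters $[0,1]$ and stays there. Lemma 1(b) now applies and, with (23), gives $\liminf S\ge S^*-C$. Hence $|p|\le C\kappa$ at late times, and we may pass to a stationary limit as in Section 5.3.

*Step 2: phases.* Let $1/\omega=\int_0^1dv/u_0$ and $\theta=\omega\int_0^vdv'/u_0$. Then $\int\rho\,\omega\,dy=1$ and
$$
\dot\theta=\omega+pZ(y,\theta),\qquad Z=\omega(1+bv)/u_0\ge c .
$$
The derivative $d\omega/dy$ is comparable to $\sigma T$. We relabel the cells so that $\omega=\omega_0+\Delta y$, with $\Delta$ comparable to $\sigma T$. The relabeling and its inverse have bounded derivatives.

Each $y$-derivative of $Z$ is $O(\Delta)$, so (A1) holds for $q=pZ$. Moreover $Z-1$ and its derivatives are $O(\delta)$. In case (b) this is because $Z$ depends smoothly on the slope $\partial_vu_0=-T$ and equals $1$ when the slope vanishes.

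At each spike, the derivative of the flow is multiplied by $e^{-\ell}$, where
$$
\ell(t,y)=\log\frac{\omega+pZ(y,1)}{\omega+pZ(y,0)} .
$$
Take $\theta\in[0,1)$. The bounded function $\theta\ell$ then drops by $\ell$ at each spike. Thus (A2) holds with
$$
h=p\,\partial_\theta Z-(\omega+pZ)\ell-\theta\,\partial_t\ell .
$$
We have $\ell=O(\delta|p|)$ and $\partial_t\ell=O(\delta|\dot p|)$, and likewise for their $y$-derivatives. Also $\omega\ell=p[Z(y,1)-Z(y,0)]+O(\delta p^2)$, so that
$$
\int h\,d\theta=-\tfrac12\partial_t\ell+O(\delta p^2).
$$
Consequently $R_*\le C\delta(\|p\|+\|\dot p\|)$ and $Q_*\le C\delta\|p\|^2$. Proposition 2 gives
$$
X_*^2\le C\Big(\frac\delta\Delta+\frac{\delta^2}{\Delta^2}\Big)\big(\|p\|+\|\dot p\|\big)^2. \tag{24}
$$

*Step 3: closing the loop.* The spike count of a cell is its unwrapped phase minus $\theta$, up to a constant. Hence
$$
r=1+\bar Zp+pA_1-\dot A_2,\qquad\bar Z=\iint\rho Z,\quad A_1=\iint\rho Z\tilde n,\quad A_2=\iint\rho\,\theta\,\tilde n .
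$$
By (19), $\|A_1\|+\|A_2\|\le CX_*$. Equation (22) becomes
$$
\dot p+\gamma p+\kappa\bar Z\,k*p=-\kappa\,k*(pA_1)+\kappa\,k*\dot A_2 .
$$

By (20), $|\hat k(\Omega)-1|\le C|\Omega|$ and $|\hat k(\Omega)|\le C/(1+|\Omega|)$. Because the feedback is inhibitory and $\bar Z\ge c$,
$$
|i\Omega+\gamma+\kappa\bar Z\hat k(\Omega)|\ge c(\kappa+|\Omega|),
$$
uniformly in $\gamma>0$. The spectral theorem for the group of time shifts now gives
$$
\|p\|+\|\dot p\|\le C\big(\|pA_1\|+\kappa\|A_2\|\big)\le C\kappa X_* .
$$
With (21) and (24), this forces $X_*=0$ and $p=0$. ∎

### 6.2. Locked regime

We next construct coherent solutions at the scale where Theorem 2 ceases to apply. Locked states of this kind were studied by Chow (1998).

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $b=0$, let $k$ be supported in $[T/5,T/4]$, and suppose that*
$$
T\le c_0\min(1,\tau),\qquad320\,\sigma<gT\le1 .
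$$
*Then for every $N$ and all labels there is a periodic solution, with period within one percent of $T$, in which all cells fire once per cycle within a common window of length $T/8$. In particular, the networks are not asynchronous.*

*Proof.* Take a trial period $P\in[0.99T,1.01T]$ and trial spike times $t_j+P\mathbb Z$, with $|t_j|\le T/16$. The resulting $S$ is an average of translates of the periodic function
$$
\frac{e^{-t/\tau}}{1-e^{-P/\tau}}=\frac\tau P+\frac12-\frac tP+O(P/\tau),\qquad0\le t<P,
$$
whose mean is $\tau/P$. The periodic solution of $\dot u=S-u$ is therefore $u=\tau/P+O(P)$.

For $|t|\le T/16$, the time since the latest arrival from any cell is at least $0.6P$. So $\dot u\le-1/20$ on this interval if $c_0$ is small.

A cell reset at $t_j$ has $v(t_j+P)=(I_j-gu(t_j))(1-e^{-P})$. We must thus solve
$$
\sigma y_j-g\,[u(t_j)-u(0)]=0\quad(1\le j\le N),\qquad\bar I-\frac1{1-e^{-P}}-gu(0)=0 .
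$$
The $j$th expression is positive at $t_j=T/16$ and negative at $t_j=-T/16$, because $gT/320>\sigma$.

A cell with constant net drive $\mu$ fires at a rate between $\mu-1$ and $\mu_+$. Hence $\bar I=(1+g\tau)/T+O(1)$. The last expression therefore equals $(1+g\tau)(1/T-1/P)+O(1)$, which has opposite signs at the two extreme values of $P$. The Poincaré–Miranda theorem gives a solution.

Finally, $\dot v\ge1/P-0.6g-O(1)>0$ for $0\le v\le2$, so no cell reaches threshold early. Starting at a time when no spikes are in transit gives a solution of the network. Since $\dot S\approx-1/P$ during most of each cycle, (3) fails. ∎

If $k$ is uniform on $[T/5,T/4]$, these networks satisfy (20) with an absolute $K$. For $1/\tau\le g\le1/T$ we have $\bar I\le2.1\,g\tau/T$, so the condition $320\sigma<gT$ holds whenever
$$
T^2\ge700\,\varepsilon\tau .
$$
This matches Theorem 2(b) up to the constant. In this range, the shortest coherent period of model 2 is of order $\sqrt{\varepsilon\tau\tau_m}$ in dimensional units.

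Taking $T=c_0$ and $\tau=c_0^2/(700\varepsilon)$, with $\varepsilon$ small, gives coherent firing at a rate of order $1/(\varepsilon\tau)$. So the dependence on $\varepsilon$ in Theorem 2(a) is also optimal.

## 7. Extension to conductance-based models

Let $x_j$ collect the voltage and gating variables of cell $j$, and consider
$$
\dot x_j=f(x_j,I_j,S),\qquad\dot s_j=\alpha F(x_j)(1-s_j)-s_j/\tau,\qquad S=\frac1N\sum_js_j, \tag{25}
$$
where $\alpha>0$, and $f$ and $F>0$ are smooth. The interneuron network of White et al. (1998) has this form.

Assume that under full tonic inhibition, $S\equiv1$, the cell has a smooth family of exponentially stable periodic orbits for $I$ in a compact interval $\mathcal I$. Assume also that their frequency satisfies $d\omega/dI>0$. This is automatic for Type I cells, since $d\omega/dI$ is a positive multiple of the mean of the phase response curve. Let $\mathcal K$ be any compact set of pairs $(I,x)$ with $x$ in the basin of the orbit for $I$.

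**Theorem 4.** *There is $c>0$, depending on $f,\alpha F,\mathcal I,\mathcal K$ and $\rho$, with the following property. If $[\bar I-\sigma,\bar I+\sigma]\subset\mathcal I$ and $1/\tau\le c\sigma$, then the networks (25) are asynchronous. Here the supremum in (3) is over initial data with $(I_j,x_j(0))\in\mathcal K$ and $1-c\le s_j(0)\le1$.*

The initial phases are unrestricted. When $\mathcal I\subset(0,\infty)$, the condition on $\tau$ is again of the form $T\le c'\varepsilon\tau$, with $T$ the firing period.

*Proof.* While $S$ is near $1$, the cells remain in a fixed compact set, on which $\alpha F\ge a>0$. On this set $1-s_j\le\max(c,1/(a\tau))$. By continuity, both statements hold for all time.

The variable $z_j=\tau(1-s_j)$ obeys
$$
\dot z_j=1-(\alpha F(x_j)+1/\tau)\,z_j ,
$$
so $z_j\le2/a$ at late times. Also $S=1-\bar z/\tau$, where $\bar z$ is the mean of the $z_j$.

For constant $S$ near $1$, the extended cell $(x,z)$ has an exponentially stable cycle, uniformly for large $\tau$. Let $\bar z_0(S)$ be the mean of $z$ over these cycles and over $\rho$. The contraction principle gives a unique $S^*$ near $1$ with $S^*=1-\bar z_0(S^*)/\tau$. Put $p=S-S^*$. At late times $|p|\le C/\tau$, and all cells lie in a thin tube about the cycles $\Gamma_0(I,\theta)$ for $S^*$.

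Pass to a stationary limit as in Section 5.3. By the Appendix, each orbit has the form $\Gamma(t,I,\theta(t))$, where $\dot\theta=\omega(I)+q(t,I,\theta)$ and, for some $\beta>0$,
$$
\|\Gamma(t)-\Gamma_0\|_{C^6}+\|q(t)\|_{C^6}\le C\Big(|p(t)|+\int_0^\infty e^{-\beta s}|p(t-s)|\,ds\Big). \tag{26}
$$
After relabeling by frequency, $\Delta$ is comparable to $\sigma$ and (A1) holds. Assumption (A2) holds with $h=\partial_\theta q$, for which $Q_*=0$. Proposition 2 gives $X_*\le C\|p\|/\sigma$.

On the other hand, $p=-(\bar z-\bar z_0(S^*))/\tau$. By (19) and (26), $\|p\|\le C(X_*+\|p\|)/\tau$. If $\sigma\tau$ is large, these two inequalities force $p=0$ and $X_*=0$. ∎

## 8. Discussion and Conclusions

The same mechanism appears in all three classes of model. The inhibition left by one volley of spikes is at most of order $\bar IT/\tau$. Unless it is comparable to the spread $\sigma$ of the drives, no pattern of firing can sustain a macroscopic rhythm. This proves, under our hypotheses, the exclusion of fast rhythms proposed by Chow et al. (1998). It also covers the clustered firing that White et al. (1998) suggested as a possible source of fast rhythms, whenever the individual cells fire faster than $C/(\varepsilon\tau)$.

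The boundary depends on the heterogeneity. For small $\varepsilon$, Theorem 3 gives locked solutions inside the tonic regime, so coherence alone does not place a network in the phasic regime. Because $\varepsilon$ is measured relative to the total drive, our bound is consistent with the fast synchrony that Neltner et al. (2000) found when a large drive is cancelled by strong inhibition.

We have not computed the constants, so the theorems do not by themselves decide whether inhibition can support 200 Hz ripples. We bound the period only from below. Theorem 1 limits the firing rate of the cells, and leaves room for a fast rhythm in which few cells join each cycle. Suppression is treated only for the infinite population (1). We obtain no rate of convergence in $N$, and we do not claim that the solutions of Theorem 3 are stable.

## Appendix: Phase reduction

We derive (26) by the graph transform (Fenichel, 1971). Choose coordinates $(\theta,\xi)$ about the cycles, depending smoothly on $I$, in which the cycle is $\xi=0$ and is traversed at speed $\omega(I)$. Over a fixed time step $t_*$, the flow has the form
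$$
\theta\mapsto\theta+\omega(I)t_*+O(|\xi|+\bar p),\qquad\xi\mapsto A(I,\theta)\xi+O(|\xi|^2+\bar p),
$$
where $\bar p$ is the integral of $|p|$ over the step. The terms containing $p$ are $O(\bar p)$ with all their derivatives.

Exponential stability bounds $\|A\|_{C^7}$ by a polynomial in $t_*$ times a decaying exponential. Composition with the shear $(I,\theta)\mapsto(I,\theta-\omega(I)t_*)$ increases $C^7$ norms by at most a polynomial factor. Fix $t_*$ large, and then take the tube and $\sup|p|$ small. A graph $\xi=\Xi(I,\theta)$ of small $C^7$ norm is carried to a graph $\Xi'$ with
$$
\|\Xi'\|_{C^7}\le\tfrac12\|\Xi\|_{C^7}+C\bar p .
$$
The distance in $\xi$ from an orbit in the tube to the graph is at least halved at each step.

It follows that the images at time $t$ of the graph $\xi=0$ at times $t-jt_*$ converge in $C^6$ as $j\to\infty$. The limit graph consists exactly of the points whose past orbits stay in the tube. It is therefore invariant under the flow, and its dependence on $p$ commutes with time shifts.

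Iterating the last inequality bounds the $C^6$ norm of this graph by $C\int_0^\infty e^{-\beta s}|p(t-s)|\,ds$, with $\beta=(\log2)/t_*$. Substituting the graph into the equation $\dot\theta=\omega(I)+O(|\xi|+|p|)$ gives (26).
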